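\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\mc}{\mathcal}

\title{A short proof of the Fagnani--Delvenne theorem\\ on democratic consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of consensus matrices is democratic if its largest consensus weight tends to zero. Fagnani and Delvenne proved that a time-reversible sequence, with uniformly bounded degrees and finitely many conductance values, stays democratic when a fixed finite set of rows is modified. They assume that every row eventually stabilizes and that the original matrices, the modified ones, and their two limits are irreducible.

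We prove this theorem in half a page, by applying the maximum principle to the ratio of the two weight vectors. Under the same stabilization and irreducibility assumptions, and without time-reversibility, the proof shows that the modification changes all weights by a uniformly bounded factor. In their setting each weight is therefore of order $1/N$, where $N$ is the number of agents. A separate short argument shows that in their time-reversible setting democracy, though not this rate, persists even when the limits are reducible.
\end{abstract}

\section{Introduction}

\subsection{Consensus}
Let $P$ be a stochastic matrix on a finite set $V$ of agents, who update their opinions by the rule $x(t+1)=Px(t)$. If $P$ is irreducible and aperiodic, all opinions converge to $\sum_i\pi_ix_i(0)$, where $\pi$ is the invariant probability of $P$. The consensus weight $\pi_i$ thus measures the influence of agent $i$ on the outcome.

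\subsection{Democracy}
A sequence $P^{(n)}$ of such matrices, on growing sets $V_n$, is democratic if $\max_i\pi^{(n)}_i\to0$. This is the condition under which a large society averages out independent errors in the initial opinions \cite{GJ}. It is easy to test for time-reversible matrices, whose weights are proportional to the weighted degrees. Changing a single row, however, can destroy time-reversibility, and the formula is then lost.

\subsection{Robust democracy and main result}
Let $\tilde P^{(n)}$ be obtained from $P^{(n)}$ by changing the rows in a fixed finite set $W$. Assume that rows stabilize as $n$ grows, and that both sequences and both limits are irreducible. The main result of Fagnani and Delvenne \cite[Theorem~3]{FD} is that $\tilde P^{(n)}$ is democratic when $P^{(n)}$ is time-reversible, with uniformly bounded degrees and finitely many conductance values. (Example~\ref{ex-star} explains how their degree condition must be read.)

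Our proof has two steps. Since the two matrices differ only in a fixed finite set $S$ of \emph{columns}, the ratio $\tilde\pi^{(n)}_i/\pi^{(n)}_i$ attains its maximum and its minimum in $S$. Since the vertices of $S$ are joined by paths that do not depend on $n$, these two extreme values are within a constant factor of each other. It follows that $\tilde\pi^{(n)}$ is entrywise comparable to $\pi^{(n)}$. Time-reversibility is used only at the end, to write down $\pi^{(n)}$.

\subsection{Context and earlier work}
The theorem was announced in \cite{FD10}, and the proof in \cite{FD} is the only complete one we know. That proof first treats pointwise convergence of the weights, using a hitting time criterion from \cite{FD10} and an induction on $|W|$. It then introduces limits of the chains around moving vertices and proves a criterion for democracy in terms of their return times. Finally it constructs such limits by diagonal extraction, and uses the fact that they are not positively recurrent. None of these steps is needed here. The only fact we take for granted is that a finite irreducible stochastic matrix has a unique invariant probability, which is positive.

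Como and Fagnani \cite{CF} bound the total variation distance between $\pi$ and $\tilde\pi$ in terms of a mixing time, an entrance time and an exit probability. In the present setting that distance need not tend to zero. For instance, if the simple random walk on $\{-n,\dots,n\}$ is modified to step from $0$ to $1$ with probability $2/3$ and to $-1$ otherwise, the weight of the right half tends to $2/3$.

Our tools are classical. Proposition~\ref{prop-max} is the maximum principle for harmonic functions \cite{DS}, applied to the time reversal of $P$. The idea that the extreme relative change of a Perron vector occurs at a perturbed index goes back at least to Elsner, Johnson and Neumann \cite{EJN}; see also Dietzenbacher \cite{Di}. Inequality (\ref{path}) is the elementary Harnack inequality for Markov chains \cite{Wo}, and Section~\ref{sec-reducible} uses the balance of stationary flows across a cut \cite{Ke}. Our contribution is to show that these tools suffice for the problem. We prove each in the form in which it is used.

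\subsection{Outline of the paper}
Section~\ref{sec-setting} gives the setting and the statements. Section~\ref{sec-proof} contains the entire proof of the Fagnani--Delvenne theorem. Section~\ref{sec-reducible} is an independent complement on reducible limits, and Section~\ref{sec-end} returns to the questions raised in \cite{FD}.

\section{Assumptions, an example, and main results}\label{sec-setting}

\subsection{Stochastic matrices and paths}
A \emph{path} of a stochastic matrix $P$ is a sequence of vertices $(l_0,\dots,l_m)$ whose \emph{weight} $P_{l_0l_1}\cdots P_{l_{m-1}l_m}$ is positive; for $m=0$ the weight is $1$. The matrix is \emph{irreducible} if there is a path from every vertex to every other. If it is also finite, we write $\pi$ for its invariant probability, so that $\pi_j=\sum_i\pi_iP_{ij}>0$. In particular $\pi_j\ge\pi_iP_{ij}$, and by iteration
\begin{equation}\label{path}
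\pi_j\ge q\,\pi_i\qquad\text{if some path from $i$ to $j$ has weight at least $q$.}
\end{equation}

The matrix is \emph{time-reversible} if $P_{ij}=C_{ij}/C_i$, where $C$ is a symmetric nonnegative matrix of \emph{conductances} and $C_i=\sum_jC_{ij}$. In the finite irreducible case, symmetry gives $\pi_i=C_i/\sum_jC_j$. The \emph{neighbors} of $i$ are the vertices $j\ne i$ with $C_{ij}>0$, and their number is the \emph{degree} of $i$.

\subsection{Assumptions}
Let $V_1\subseteq V_2\subseteq\cdots$ be finite sets with infinite union $\mc V$. Throughout, $P^{(n)}$ and $\tilde P^{(n)}$ are irreducible stochastic matrices on $V_n$, with invariant probabilities $\pi^{(n)}$ and $\tilde\pi^{(n)}$. Their rows are extended by zeros to vectors indexed by $\mc V$.

\begin{definition}[\cite{FD}]
The sequence $P^{(n)}$ is \emph{democratic} if $\max_{i\in V_n}\pi^{(n)}_i\to0$, and \emph{weakly democratic} if $\pi_i^{(n)}\to0$ for each $i\in\mc V$.
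\end{definition}

We use the following assumptions.
\begin{itemize}
\item[(A1)] For each $i\in\mc V$, the $i$-th rows of $P^{(n)}$ and of $\tilde P^{(n)}$ are independent of $n$ for large $n$. These eventual rows, which have finite support, define stochastic matrices $P^{(\infty)}$ and $\tilde P^{(\infty)}$ on $\mc V$.
\item[(A2)] There is a finite set $W\subseteq\mc V$ such that, for all $n$, the rows of $P^{(n)}$ and $\tilde P^{(n)}$ indexed by $V_n\setminus W$ agree.
\item[(A3)] $P^{(\infty)}$ and $\tilde P^{(\infty)}$ are irreducible.
\item[(R)] Each $P^{(n)}$ is time-reversible, with nonzero conductances in $[a,b]$ and degrees at most $d$, where $0<a\le b$ and $d$ do not depend on $n$.
\end{itemize}
The standing assumptions (4) and (6) of \cite{FD} give (A1) and (A2), and (A3) is a hypothesis of their theorem. Their condition (11), that the conductances take finitely many values, implies the bounds on conductances in (R). With $c=(d+1)b$, assumption (R) yields
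\begin{equation}\label{rev}
a\le C^{(n)}_i\le c,\qquad\text{hence}\qquad
\frac{a}{c\,|V_n|}\le\pi^{(n)}_i\le\frac{c}{a\,|V_n|}.
\end{equation}

\subsection{An example on the degree bound}
Condition (10) of \cite{FD} is written as a degree bound for the limit graph. When the finite graphs are subgraphs of the limit graph, as in their Examples 1, 4 and 5, it coincides with the bound in (R). In general it has to be read as in (R). Their proof uses it in that form \cite[proof of Proposition~8]{FD}, and the theorem is false otherwise, even with no perturbation.

\begin{example}\label{ex-star}
On $V_n=\{1,\dots,2n\}$ take the path $1,2,\dots,n$ and join $n$ to each of $n+1,\dots,2n$. Give every edge conductance $1$ and put $\tilde P^{(n)}=P^{(n)}$. Then (A1)--(A3) hold and the limit graph is a half-line, with degrees at most $2$. Yet $\pi^{(n)}_n=(n+1)/(4n-2)>1/4$ for $n\ge2$.
\end{example}

\subsection{Main results}

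\begin{theorem}\label{thm-compare}
Assume (A1)--(A3). There is a constant $K$ such that
\[
K^{-1}\pi^{(n)}_i\le\tilde\pi^{(n)}_i\le K\pi^{(n)}_i
\qquad\text{for all $n$ and all $i\in V_n$.}
\]
In particular, $\tilde P^{(n)}$ is democratic if and only if $P^{(n)}$ is, and the same holds for weak democracy.
\end{theorem}

The main theorem of \cite{FD} follows, with a rate.

\begin{theorem}\label{thm-main}
Assume (A1)--(A3) and (R). Then $\tilde P^{(n)}$ is democratic. More precisely, there is a constant $K'$ such that
\[
\frac{1}{K'|V_n|}\le\tilde\pi^{(n)}_i\le\frac{K'}{|V_n|}
\qquad\text{for all $n$ and all $i\in V_n$.}
\]
\end{theorem}

Nothing is lost by our reading of the degree condition. If degrees are bounded only in the limit graph, Theorem~\ref{thm-compare} still applies, and shows that democracy holds exactly when it held before the perturbation. Theorem~\ref{thm-compare} also contains the other main result of \cite{FD}, their Theorem~2 on weak democracy.

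If no rate is required, the time-reversible case needs no assumption on limits.

\begin{theorem}\label{thm-nolimit}
Assume (R), and fix $k\in\mathbb N$ and $p\in(0,1]$. Suppose that the irreducible matrix $\tilde P^{(n)}$ agrees with $P^{(n)}$ outside a set $W_n$ of at most $k$ rows, and that its nonzero entries in these rows are at least $p$. Then $\tilde P^{(n)}$ is democratic.
\end{theorem}

Under (A1) and (A2) such $k$ and $p$ exist, so (A3) can be dropped from the first assertion of Theorem~\ref{thm-main}. This is consistent with \cite[Example~6]{FD}, where democracy is lost with a reducible limit: the unperturbed chains there are not time-reversible.

\section{Democracy and the maximum principle}\label{sec-proof}

\begin{proposition}\label{prop-max}
Let $P$ and $\tilde P$ be irreducible stochastic matrices on a finite set $V$, whose columns agree outside a nonempty set $S\subseteq V$. Then $h_i=\tilde\pi_i/\pi_i$ attains both its maximum and its minimum in $S$.
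\end{proposition}

\begin{proof}
For $j\notin S$,
\[
\sum_i\pi_iP_{ij}(h_i-h_j)=\sum_i\tilde\pi_i\tilde P_{ij}-\pi_jh_j=0.
\]
If $h_j$ is the maximum or the minimum of $h$, the terms on the left all have the same sign, so $h_i=h_j$ whenever $P_{ij}>0$. Now take a path of $P$ from $S$ to a vertex where $h$ is extreme, and follow it backwards. The value of $h$ is unchanged up to and including the first vertex of $S$ that we meet.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-compare}]
Let $S$ be a finite nonempty set containing the supports of the rows of $P^{(\infty)}$ and $\tilde P^{(\infty)}$ indexed by $W$. By (A3), we can join each ordered pair of vertices of $S$ by a path of $P^{(\infty)}$ and by a path of $\tilde P^{(\infty)}$. Let $q>0$ be the least weight of these finitely many paths.

By (A1), there is $n_0$ such that for $n\ge n_0$ all vertices in $W$ or on these paths belong to $V_n$ and have their eventual rows. Fix $n\ge n_0$ and omit it from the notation. The chosen paths are then paths of $P$ and of $\tilde P$ respectively, with the same weights, and by (A2) the columns of $P$ and $\tilde P$ agree outside $S$.

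By Proposition~\ref{prop-max}, $h=\tilde\pi/\pi$ has its maximum at some $u\in S$ and its minimum at some $v\in S$. By (\ref{path}), $\tilde\pi_v\ge q\tilde\pi_u$ and $\pi_u\ge q\pi_v$, so
\[
\frac{h_u}{h_v}=\frac{\tilde\pi_u}{\tilde\pi_v}\cdot\frac{\pi_v}{\pi_u}\le q^{-2}.
\]
As $\pi$ and $\tilde\pi$ both sum to $1$, we have $h_v\le1\le h_u$. Therefore $q^2\le h_i\le q^{-2}$ for all $i$. Take $K\ge q^{-2}$ large enough to cover the finitely many $n<n_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Combine Theorem~\ref{thm-compare} with (\ref{rev}) and take $K'=Kc/a$. Democracy follows because $|V_n|\to\infty$.
\end{proof}

\begin{remark}
The bound $q^2\le h\le q^{-2}$ was obtained for one $n$ at a time, so it applies to growing perturbations as well. Suppose that the columns of $P^{(n)}$ and $\tilde P^{(n)}$ agree outside a nonempty set $S_n$. Suppose also that, in both matrices, each ordered pair in $S_n$ is joined by a path of at most $D_n$ steps, each of probability at least a fixed $p>0$. Then we may take $q=p^{D_n}$. Under (R), democracy is thus preserved whenever $D_n=o(\log|V_n|)$.
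\end{remark}

\section{Time-reversible chains and reducible limits}\label{sec-reducible}

In this section we work under the assumptions of Theorem~\ref{thm-nolimit}, omitting the index $n$. Let $S$ consist of $W$ and all its neighbors in the unperturbed graph, so that $|S|\le k(d+1)$. Put
\[
g_i=\frac{\tilde\pi_i}{C_i},\qquad
\delta(t)=\frac1{ap}\sum_{j\in S:\ g_j\le t}\tilde\pi_j .
\]
By (\ref{rev}), $\tilde\pi_i\le c\,g_i$ and $\sum_ig_i\le1/a$. We first bound the gaps between the values of $g$.

\begin{proposition}\label{prop-gap}
If $\min g\le t<\max g$, then $g$ takes a value in $(t,t+\delta(t)]$.
\end{proposition}

\begin{proof}
Let $\tilde C_{ij}=C_i\tilde P_{ij}$. Its nonzero entries are at least $ap$, and $\tilde C_{ij}=C_{ij}$ for $i\notin W$. The sets $A=\{g>t\}$ and $B=\{g\le t\}$ are nonempty. Sum the invariance equations of $\tilde\pi$ over $B$ and cancel the transitions within $B$. This gives $\sum g_i\tilde C_{ij}=\sum g_j\tilde C_{ji}$, with both sums over $i\in A$ and $j\in B$. Equivalently,
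\[
\sum_{i\in A,\,j\in B}\tilde C_{ij}(g_i-g_j)
=\sum_{i\in A,\,j\in B}g_j(\tilde C_{ji}-\tilde C_{ij}).
\]
For $j\notin S$, the entry $\tilde C_{ji}=C_{ji}$ equals $\tilde C_{ij}$ if $i\notin W$ and vanishes if $i\in W$. Such $j$ contribute nothing positive on the right, so the right side is at most $\sum_{j\in S\cap B}g_jC_j=ap\,\delta(t)$. On the left all terms are nonnegative, and by irreducibility one of them has $\tilde C_{ij}\ge ap$. For that term, $0<g_i-t\le g_i-g_j\le\delta(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-nolimit}]
If democracy fails, there is $\alpha>0$ such that $\max g>\alpha$ along a subsequence. Refine it so that $|S|$ is constant and the values of $g$ on $S$, listed in some order, converge. Choose $\theta\in(0,\alpha)$ smaller than every nonzero limit. For large $n$ only values tending to zero contribute to $\delta(\theta)$, so $\delta(\theta)\to0$. Also $\min g\le1/(a|V_n|)\to0$.

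Fix an integer $m>2/(a\theta)$ and divide $(\theta/2,\theta]$ into $m$ equal half-open intervals. Since $\delta$ is nondecreasing, Proposition~\ref{prop-gap} shows that for large $n$ each interval contains a value of $g$. Then $\sum_ig_i>m\theta/2>1/a$, a contradiction.
\end{proof}

The rate in Theorem~\ref{thm-main} can fail without (A3).

\begin{example}\label{ex-rate}
For $n\ge3$, take the cycle $0,1,\dots,n-1$ and attach at $n-1$ a path of $n^2$ new vertices, all edges having conductance $1$. Modify only row $0$, by setting $\tilde P_{01}=1$. Define $\mu_0=n$, $\mu_i=(n-i)C_i$ for $1\le i\le n-1$, and $\mu_x=C_x$ on the attached path. Substitution shows that $\mu$ is invariant for $\tilde P$ and has total mass $3n^2$. Thus $\tilde\pi_0=1/(3n)$, which is of order $|V_n|^{-1/2}$.

If the vertices of the cycle are named by their representatives modulo $n$ in $(-n/2,n/2]$, and those of the path by their position, then (A1), (A2) and (R) hold. But $\tilde P^{(\infty)}$ has no path from $0$ to $-1$.
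\end{example}

\section{Conclusions and further problems}\label{sec-end}

Three problems are posed at the end of \cite{FD}: to find a rate of convergence, to let $W$ grow, and to treat the stronger form of democracy in which the ratios $\pi_i^{(n)}/\pi^{(n)}_j$ are bounded. Under (A1)--(A3), Theorem~\ref{thm-compare} answers the first and the third. The largest weight has the same order before and after the perturbation, and each ratio changes by a factor of at most $K^2$. The remark in Section~\ref{sec-proof} is a partial answer to the second. We leave two questions.
\begin{enumerate}
\item[(a)] What is the best rate in Theorem~\ref{thm-nolimit}, in terms of $k$ and $d$? By Example~\ref{ex-rate}, it is no faster than $|V_n|^{-1/2}$ already for $k=1$ and $d=3$.
\item[(b)] How fast may $k$ grow with $|V_n|$ in Theorem~\ref{thm-nolimit}?
\end{enumerate}

\end{document}
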